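# Too Many Repeated Measures: A Sharp Ceiling for Gaussian Process Distribution Regression under Weak Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process distribution regression relates a scalar outcome to a subject-specific distribution that is seen only through $m$ repeated measures. Tang, Pramanik, Zhao, Caffo and Datta proved that it estimates the regression function at the optimal rate when the covariate process is strongly separating and $m$ is large relative to the number $n$ of subjects. We show that if strong separability is relaxed to identifiability, then $m$ must instead be kept small. We assume i.i.d. repeated measures, a uniform mean measure on $[0,1]^d$, a known error variance, a fixed Matérn prior of order $\alpha$, and a $\beta$-regular truth with $\beta<\alpha+d/2$. The $L_2$ posterior risk then vanishes for all such truths and all processes that weakly separate $L_2$ if and only if $m\to\infty$ and $m=O(n^{2\beta/(2\alpha+d)})$. We construct one process, with densities between $1/2$ and $3/2$, and one truth for which the risk above this ceiling is proportional to $\min(m,n)$, up to a factor $n^{o(1)}$, when $m$ is a power of $n$. For a Sobolev scale of conditions between weak and strong separability, we find the exact order of the worst-case risk jointly in $n$ and $m$.

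## 1 Introduction

In linear scalar-on-distribution regression, the mean outcome of subject $i$ is the integral of an unknown function $f_0$ against a distribution $Z_i$. The analyst sees $m$ draws from each $Z_i$. Tang et al. [12] proposed *Gaussian process distribution regression* (GPDR), which substitutes the empirical distribution of these draws for $Z_i$ and puts a Matérn prior on the regression function.

Their theory uses two conditions on the law of $Z_i$. *Weak separability* says that $f_0$ is identified, and it yields a bound on the error of the fitted means. *Strong separability* says that the fitted means control the $L_2$ norm. It yields the posterior risk $n^{-2\beta/(2\beta+d)}$ for $f_0$ itself when the prior order $\alpha$ equals the regularity $\beta>d/2$, and $m$ is of order $n^{2+d/\beta+4\beta/(2\beta+d)}$. Tang et al. caution that strong separability may fail for continuous distributions, although their simulations with such distributions are encouraging. In fact it always fails for them (Lemma 1). So it is natural to ask what survives under weak separability, and one might expect at least consistency for all sufficiently large $m$.

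We show that this is false, and we determine what is true. Throughout, the mean measure is uniform, the prior is fixed, and weak separability refers to all of $L_2$. The main results assume $\beta<\alpha+d/2$, which includes the choice $\alpha=\beta$.

First, the $L_2$ risk vanishes for every weakly separating process and every $\beta$-regular truth exactly when
$$m\to\infty\qquad\text{and}\qquad m=O\big(n^{2\beta/(2\alpha+d)}\big).$$
Discarding repeated measures can therefore turn an inconsistent posterior into a consistent one.

Second, a single example shows the whole transition. In the regime of [12], with $\alpha=\beta$ and $m$ a large power of $n$, its risk is $n^{d/(2\beta+d)+o(1)}$ and its posterior leaves every bounded subset of $L_2$.

Third, we consider processes whose fitted means control a Sobolev norm of order $-\gamma$. For every $\gamma>0$ we give matching upper and lower bounds on the worst-case risk, for all large $n$ and all $m$. When $\alpha=\beta$ and $\gamma$ exceeds an explicit threshold, this risk falls with $m$, then rises linearly, and then levels off.

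Earlier work on two-stage sampling asks how large $m$ must be [2, 11, 12]. To our knowledge, a necessary upper limit on $m$ has not appeared before.

## 2 Method

### 2.1 Generative and analysis models

Let $\mathcal X=[0,1]^d$ and write $Zg=\int g\,dZ$. A *process* $\mathcal Z$ is a probability law on the distributions on $\mathcal X$. Independently for $i=1,\dots,n$,
$$Z_i\sim\mathcal Z,\qquad x_{i1},\dots,x_{im}\mid Z_i\overset{\text{i.i.d.}}{\sim}Z_i,\qquad y_i=Z_if_0+\varepsilon_i,\tag{2.1}$$
where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of the covariates. The data $\mathbb D_n$ consist of the $y_i$ and the $x_{ij}$.

Let $\widehat Z_i=m^{-1}\sum_j\delta_{x_{ij}}$. The GPDR posterior $\Pi(\cdot\mid\mathbb D_n)$ of [12] is computed from the analysis model
$$y_i=\widehat Z_if+\varepsilon_i,\qquad f\sim GP(0,K).\tag{2.2}$$
Here $\sigma$ is known and $K$ is a Matérn kernel of order $\alpha>0$ with fixed amplitude and range. Rescaling $y_i$ and $f$ lets us take $\sigma=1$.

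### 2.2 Posterior risk

As in [12], we take the mean measure $A\mapsto\mathbb E Z(A)$ to be uniform on $\mathcal X$. This is assumed of every process below. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2=L_2(\mathcal X)$. The posterior risk is
$$R_{n,m}(\mathcal Z,f_0)=\mathbb E\int\|f-f_0\|_2^2\,d\Pi(f\mid\mathbb D_n).$$

## 3 Theory

### 3.1 Notations and assumptions

A function is *$\beta$-regular* if it belongs to both the Hölder space $C^\beta(\mathcal X)$ and the Sobolev space $H^\beta(\mathcal X)$. Let $\mathcal F_\beta(L)$ be the ball $\|f\|_{C^\beta}+\|f\|_{H^\beta}\le L$. Put
$$r=\alpha+\frac d2,\qquad \zeta=\frac\beta r=\frac{2\beta}{2\alpha+d}.$$
The reproducing kernel Hilbert space $\mathcal H$ of $K$ is $H^r(\mathcal X)$ with an equivalent norm [14]. We fix $\kappa\ge1$ with $K\le\kappa$, so that $\|g\|_\infty^2\le\kappa\|g\|_{\mathcal H}^2$.

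For $g,h\in L_2$ let $Q(g,h)=\mathbb E[Zg\cdot Zh]$. For this and other bilinear forms we abbreviate $Q(g)=Q(g,g)$. Jensen's inequality gives $Q(g)\le\|g\|_2^2$. For $\gamma>0$ let
$$\|g\|_{-\gamma}=\sup\{\langle g,\varphi\rangle:\|\varphi\|_{H^\gamma(\mathcal X)}\le1\}.$$

**Definition 1.** A process is *weakly separating* if $Q(g)>0$ for all nonzero $g\in L_2$. It is *$\gamma$-separating with constant $D$* if $\|g\|_{-\gamma}^2\le DQ(g)$ for all $g\in L_2$. It is *nearly uniform* if $Z$ almost surely has a continuous density with values in $[1/2,3/2]$.

The first notion is the weak separability of [12], applied to the class $L_2$. It implies weak separation of the $\beta$-regular functions, so our counterexamples meet the hypothesis used there. The strong separability of [12] is the inequality $\|g\|_2^2\le DQ(g)$ for $\beta$-regular $g$. It corresponds to $\gamma=0$.

**Lemma 1.** *If $Z$ almost surely has no atoms, then $\mathcal Z$ does not strongly separate the $\beta$-regular functions, for any $\beta>0$.*

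In contrast, distributions with densities can be $\gamma$-separating for any $\gamma>0$ (Lemma S1). All proofs are in the Supplementary Materials.

### 3.2 Weak separability

**Theorem 1.** *Let $0<\beta<\alpha+d/2$ and let $(m_n)$ be a sequence of positive integers. The following are equivalent.*

1. *$R_{n,m_n}(\mathcal Z,f_0)\to0$ for every weakly separating $\mathcal Z$ and every $\beta$-regular $f_0$.*
2. *$m_n\to\infty$ and $m_n=O(n^{\zeta})$.*

*If $m_n/n^\zeta$ is unbounded, there are a nearly uniform, weakly separating $\mathcal Z$, a $\beta$-regular $f_0$, and a subsequence along which $\mathbb E\,\Pi(\|f-f_0\|_2\le C\mid\mathbb D_n)\to0$ for every $C<\infty$.*

Thus, whenever $m_n\to\infty$, keeping only the first $\min(m_n,\lceil n^\zeta\rceil)$ measures of each subject gives a consistent posterior. Keeping all of them need not.

The counterexample in Theorem 1 depends on $(m_n)$ and works along a subsequence. For polynomial growth of $m_n$, both restrictions can be removed.

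**Theorem 2.** *Let $0<\beta<\alpha+d/2$. There are one nearly uniform, weakly separating process $\mathcal Z$ and one $\beta$-regular $f_0$ with the following properties for $m_n=\lceil n^\theta\rceil$. If $0<\theta\le\zeta$, then $R_{n,m_n}(\mathcal Z,f_0)\to0$. If $\theta>\zeta$, then*
$$R_{n,m_n}(\mathcal Z,f_0)=n^{\min(\theta,1)-\zeta+o(1)},$$
*and for every $\epsilon>0$,*
$$\mathbb E\,\Pi\big(\|f-f_0\|_2^2\le n^{\min(\theta,1)-\zeta-\epsilon}\mid\mathbb D_n\big)\to0.$$

The last statement shows that the large risk is typical and does not come from rare data sets. For large $\theta$, Theorem 1 of [12] also applies to this example. The fitted means then converge while the regression function diverges.

### 3.3 Separability of finite order

Let $\mathcal R_{n,m}$ be the supremum of $R_{n,m}(\mathcal Z,f_0)$ over $f_0\in\mathcal F_\beta(L)$ and over all $\gamma$-separating processes with constant $D$. We fix $L>0$ and $D\ge D_0$, where $D_0=D_0(\alpha,\beta,\gamma,d)$ is the constant from Section S1.3.

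**Theorem 3.** *Let $0<\beta<\alpha+d/2$ and $\gamma>0$, and put*
$$M=\min\big(m,\;n^{2\gamma/(2\alpha+2\gamma+d)}\big).$$
*Then, for all $n\ge n_0$ and all $m\ge1$,*
$$\mathcal R_{n,m}\asymp\Big(\frac Mn\Big)^{\frac{2\alpha}{2\alpha+d}}+M\,n^{-\frac{2\beta}{2\alpha+d}}+m^{-\beta/\gamma}+\frac M{m^2}.\tag{3.1}$$
*The constants and $n_0$ depend only on $K,\sigma,\beta,\gamma,d,L,D$. The lower bound is attained by processes whose distributions have densities. If $\gamma>d/2$, these processes can be taken nearly uniform.*

The first term is the posterior spread. The last two are biases caused by replacing $Z_i$ with $\widehat Z_i$. The second term arises when the posterior mistakes a small oscillation of $f_0$ for a large smooth component. We call this *aliasing*.

**Corollary 1.** *Let $\alpha=\beta$ and $\gamma>\beta(2\beta+d)/(2\beta+2d)$. Put*
$$\eta=\min(1,\beta/\gamma),\qquad m_*=n^{\zeta/(1+\eta)},\qquad m^*=n^{2\gamma/(2\beta+2\gamma+d)}.$$
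*Then $m^*/m_*$ is a positive power of $n$, and for $n\ge n_0$,*
$$\mathcal R_{n,m}\asymp\begin{cases}m^{-\eta},&m\le m_*,\\ m\,n^{-\zeta},&m_*\le m\le m^*,\\ m^*n^{-\zeta},&m\ge m^*.\end{cases}$$
*The best order is attained only for $m\asymp m_*$. The last value tends to infinity if and only if $\gamma>\beta(2\beta+d)/d$.*

For example, take $d=\alpha=\beta=1$ and $\gamma=6$. The worst-case risk is of order $n^{-2/21}$ at $m\asymp n^{4/7}$. It is of order $n^{+2/15}$ for all $m\ge n^{4/5}$.

The next result shows that a fixed Matérn prior loses a power of $n$ in the worst case for every $\gamma>0$, however small.

**Proposition 1.** *Let $\beta>d/2$, $\gamma>0$ and $N=n^{1/(2\beta+2\gamma+d)}$.*

1. *Let $K$ have order $\beta-d/2$ and use the prior $GP(0,K/N^d)$. For $m\ge n$, the posterior risk is $O(N^{-2\beta})$, uniformly over the class defining $\mathcal R_{n,m}$.*
2. *For a fixed Matérn prior of any order $\alpha>0$, there is $\delta>0$ such that $\inf_m\mathcal R_{n,m}\ge n^\delta N^{-2\beta}$ for all large $n$.*

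Part 1 is a standard rescaling argument in the spirit of [9], included as a benchmark. In the example above it gives the rate $n^{-2/15}$. The divergence is therefore caused by the procedure and not by a lack of information.

### 3.4 Related theoretical work

Szabó et al. [11] give values of $m$ that suffice for kernel ridge regression on sampled distributions to match its performance on observed distributions. Bachoc et al. [2] lower these requirements. Xie and Ogden [16] study an attenuation bias in scalar-on-density regression that decreases with $m$. Yan and Yao [17] find minimax rates for functional linear regression with discretely observed curves. In all of these results a larger $m$ helps. Our results concern a setting in which the procedure based on the true $Z_i$ is itself the wrong target.

If the $Z_i$ are observed, the model is a linear inverse problem with a Gaussian prior. Sharp rates are known when the prior and the operator commute [9], and rates are also known under two-sided norm equivalences [1, 7]. In our notation, the assumption of Gugushvili et al. [7] is $Q(g)\asymp\|g\|_{-\gamma}^2$. Separability supplies only the lower half of this equivalence. The upper half is automatic when $\gamma=0$, which explains the special role of strong separability. Vollmer [15] and Knapik and Salomond [8] obtain upper bounds from a prediction rate and a stability estimate. Our upper bound on the aliasing term follows that principle.

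Two further ideas are borrowed. Coupling a low and a high coordinate to defeat an estimator goes back at least to Seidman's examples for least-squares projection [10]. That noise in covariates acts as a quadratic penalty is also classical [3]. For Bayesian inconsistency in general, see [5]. Our contribution is the exact balance between these two effects as $m$ varies.

## 4 Proof outline

### 4.1 Risk decomposition

Conditional independence of the repeated measures gives
$$Q_m(g,h):=\mathbb E[\widehat Zg\cdot\widehat Zh]=\Big(1-\frac1m\Big)Q(g,h)+\frac1m\langle g,h\rangle.\tag{4.1}$$
Hence $\max\{Q(g),\|g\|_2^2/m\}\le Q_m(g)\le\|g\|_2^2$. For $g\in\mathcal H$ define
$$\widehat B(g)=\|g\|_{\mathcal H}^2+\sum_i(\widehat Z_ig)^2,\qquad B(g)=\mathbb E\widehat B(g)=\|g\|_{\mathcal H}^2+nQ_m(g),$$
$$J(g)=\|g\|_{\mathcal H}^2+\sum_i(Z_if_0-\widehat Z_ig)^2,\qquad \mathcal E(g)=\|g\|_{\mathcal H}^2+nQ(g-f_0)+\frac nm\|g\|_2^2.$$
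Then $\mathbb EJ(g)=\mathcal E(g)-(n/m)Q(g)\le\mathcal E(g)$.

Let $\bar f$ minimize $J$, and let $f^*$ minimize $\mathbb EJ$. Expanding these nonnegative quadratic functionals at their minimizers gives, for all $g,h\in\mathcal H$,
$$B(f^*,g)=nQ(f_0,g),\qquad B(f^*-h)\le\mathcal E(h),\qquad \widehat B(\bar f-h)\le J(h).\tag{4.2}$$

For a finite signed measure $\varphi$, let $B^*(\varphi)=\sup_{g\ne0}(\int g\,d\varphi)^2/B(g)$, and define $\widehat B^*$ in the same way. We identify a function $\varphi\in L_2$ with $\varphi(x)\,dx$.

From now on, $f$ denotes a posterior draw, and $\mathbb E$ also averages over this draw. Write $f=\bar f+\xi$. Given all $Z_i$ and $x_{ij}$, the process $\xi$ is centered Gaussian, with
$$\widehat B^*(\varphi)\le\operatorname{Var}\Big(\int\xi\,d\varphi\Big)\le2\widehat B^*(\varphi).\tag{4.3}$$
To see this, regard $\widehat B$ as an operator on $\mathcal H$. The posterior covariance is $\widehat B^{-1}$. The errors $\varepsilon_i$ add to the posterior mean an independent term with covariance $\widehat B^{-1}(\widehat B-I)\widehat B^{-1}\preceq\widehat B^{-1}$. In particular,
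$$R_{n,m}=\mathbb E\|\bar f-f_0\|_2^2+\mathbb E\|\xi\|_2^2.\tag{4.4}$$

### 4.2 Controlling the random design

Let $\ell=\sup_{g\neq0}\|g\|_\infty^2/B(g)$. Put $\Lambda=1$ if $\ell\le(\log n)^{-2}$, and $\Lambda=(\log n)^2$ otherwise.

**Lemma 2.** *For all $n$ above an absolute constant, and all $m$, $h\in\mathcal H$ and $\varphi\in L_2$:*

1. *$\mathbb EB(\bar f-h)\lesssim\Lambda(1+\mathcal E(h))$ and $\mathbb E\|\xi\|_2^2\lesssim\Lambda\ell$;*
2. *$\mathbb E\langle f-h,\varphi\rangle^2\lesssim\Lambda(1+\mathcal E(h))B^*(\varphi)$;*
3. *$\mathbb EB(\bar f-f^*)\lesssim\Lambda^2\ell\,(1+\mathcal E(h))$.*

*The constants depend only on $\kappa$ and on a bound for $\|f_0\|_\infty$.*

### 4.3 Upper bounds

Let $A_n=\min_{h\in\mathcal H}\{\|h\|_{\mathcal H}^2+n\|h-f_0\|_2^2\}$.

**Lemma 3.** *Fix $\delta>0$. Suppose that $1\le M\le\min(m,n^{1-\delta})$ and*
$$\frac nM\|g\|_2^2\lesssim B(g)\qquad\text{for all }g\in\mathcal H.\tag{4.5}$$
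*Then $\ell\lesssim(M/n)^{\alpha/r}$. For large $n$ we have $\Lambda=1$ and, uniformly over $f_0\in\mathcal F_\beta(L)$,*
$$R_{n,m}\lesssim\Big(\frac Mn\Big)^{\alpha/r}+\frac MnA_n+\frac M{m^2}\big(1+nB^*(f_0)\big).\tag{4.6}$$

By (4.1), condition (4.5) holds with $M=m$ for every process. In other words, the empirical distributions are always strongly separating, with constant $m$. This protection weakens as $m$ grows.

### 4.4 Lower bounds

Informally, take a slowly oscillating function $u$ and a rapidly oscillating function $v$. Let some subjects have density $1\pm c(v+tu)$ with $t$ small, and let the other subjects carry little information on $u$ and $v$. The outcomes then barely distinguish the truth $av$ from its alias $(a/t)u$.

Choose the frequency of $v$ so that $\|v\|_{\mathcal H}^2\asymp n$. Regularity then allows $a^2\asymp n^{-\zeta}$. In the criterion $\mathcal E$, the truth costs about $na^2$. If $u$ is smooth enough, the alias costs about $(n/m)(a/t)^2$. The alias wins when $t^2$ is a large multiple of $1/m$, and its squared norm is then of order $mn^{-\zeta}$. Lemma S2 makes this rigorous without requiring the Matérn prior to be diagonal in any basis.

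## 5 Discussion

Without strong separability, the sampling noise in the repeated measures stabilizes GPDR as well as biasing it. Theorem 1 identifies exactly how much of this noise is needed for consistency at every weakly separating process. Theorem 3 quantifies the trade-off.

The lower bounds rest on constructed processes. They do not say that GPDR fails for a given parametric family, such as the logit-normal family simulated in [12]. They say that a guarantee for large $m$ must use more than identifiability. We have not treated priors on the kernel parameters or dependent repeated measures, and Theorems 1–3 do not cover $\beta\ge\alpha+d/2$.

## References

1. Agapiou, S., Larsson, S. and Stuart, A. M. (2013). Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.* 123, 3828–3860.
2. Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
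3. Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Comput.* 7, 108–116.
4. Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.
5. Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14, 1–26.
6. Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.
7. Gugushvili, S., van der Vaart, A. W. and Yan, D. (2018). Bayesian linear inverse problems in regularity scales. arXiv:1802.08992.
8. Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli* 24. arXiv:1407.0335.
9. Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.
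10. Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.* 30, 535–547.
11. Szabó, Z., Sriperumbudur, B., Póczos, B. and Gretton, A. (2016). Learning theory for distribution regression. *J. Mach. Learn. Res.* 17. arXiv:1411.2066.
12. Tang, B., Pramanik, S., Zhao, Y., Caffo, B. and Datta, A. (2023). Direct Bayesian linear regression for distribution-valued covariates. arXiv:2303.06434.
13. Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.
14. van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12, 2095–2119.
15. Vollmer, S. J. (2013). Posterior consistency for Bayesian inverse problems through stability and regression results. arXiv:1302.4101.
16. Xie, F. and Ogden, T. (2026). Bias correction for scalar-on-density regression models. arXiv:2606.04523.
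17. Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

# Supplementary Materials

## S1 Examples of separating processes

### S1.1 Wavelets

Fix an integer $S>\max(r,\beta,\gamma)$. We use a sufficiently regular boundary-corrected wavelet basis of $L_2$; see [4] and [6, Section 4.3]. Rotate the coarsest scaling functions so that one of them is the constant $1$, and relabel the levels. This gives an orthonormal basis $\{1\}\cup\{\psi_\lambda:\lambda\in I_j,\ j\ge1\}$.

Let $P_j$ be the projection onto $W_j=\operatorname{span}\{\psi_\lambda:\lambda\in I_j\}$, and let $P_0$ be the projection onto the constants. We use three standard properties.

- We have $|I_j|\asymp2^{jd}$. The supports at level $j$ have diameter $O(2^{-j})$, and a ball of radius $O(2^{-j})$ meets $O(1)$ of them.
- For $\lambda\in I_j$ and $0\le k\le S$, we have $\|\psi_\lambda\|_{C^k}\lesssim2^{j(k+d/2)}$.
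- For $0\le s\le S$, we have $\|g\|_{H^s}^2\asymp\sum_j2^{2js}\|P_jg\|_2^2$.

It follows that $\|P_jg\|_\infty\lesssim2^{jd/2}\|P_jg\|_2$ and, by duality, that $\|g\|_{-\gamma}^2\asymp\sum_j2^{-2j\gamma}\|P_jg\|_2^2$.

There is also $C_0\ge1$ such that $|I_j|^{-1/2}\sum_{\lambda\in I_j}\pm\psi_\lambda$ is bounded by $C_0$ in absolute value, for all $j$ and all choices of signs. Let $\Psi_j$ be this function with all signs positive, and put $c_0=1/(4C_0)$. The $\Psi_j$ are orthonormal, have integral zero, and satisfy
$$\|\Psi_j\|_{C^\beta}+\|\Psi_j\|_{H^\beta}\lesssim2^{j\beta}.$$

### S1.2 Base processes

Take weights $q_j>0$ with $\sum_jq_j\le1$. With probability $q_j$, let $Z$ have density $1+c_0|I_j|^{-1/2}\sum_{\lambda\in I_j}\pm\psi_\lambda$, with independent fair signs. With the remaining probability, let $Z$ be uniform. This process has uniform mean measure, and its quadratic form is
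$$Q_0(g)=\langle1,g\rangle^2+c_0^2\sum_{j\ge1}\frac{q_j}{|I_j|}\|P_jg\|_2^2.\tag{S1}$$
It is nearly uniform and weakly separating.

**Lemma S1.** *For each $\gamma>0$ there is a process whose distributions have densities, and whose form $Q_0$ satisfies*
$$Q_0(g)\gtrsim\|g\|_{-\gamma}^2\quad(g\in L_2),\qquad Q_0(g)\lesssim2^{-2k\gamma}\|g\|_2^2\quad(g\in W_k,\ k\ge1).$$
*If $\gamma>d/2$, it can be taken nearly uniform.*

*Proof.* If $\gamma>d/2$, use (S1) with $q_j\propto2^{-j(2\gamma-d)}$.

For general $\gamma$, choose a point $x_\lambda$ in the support of each $\psi_\lambda$. Take a smooth, compactly supported $\chi\ge0$ that equals one on a sufficiently large ball about the origin. For $\lambda\in I_j$, let $\rho_\lambda$ be the probability density on $\mathcal X$ proportional to $\chi(2^j(x-x_\lambda))$. Its normalizing integral is of order $2^{-jd}$. Hence there are constants $c_1,C_1>0$ with
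$$\rho_\lambda\ge c_12^{jd/2}|\psi_\lambda|,\qquad \frac1{|I_j|}\sum_{\lambda\in I_j}\rho_\lambda\le C_1,\qquad\|\rho_\lambda\|_{H^S}^2\lesssim2^{jd+2jS}.$$

Draw $j\ge1$ with probability $\pi_j\propto2^{-2j\gamma}$, then $\lambda$ uniformly from $I_j$, and then a fair sign. Put $\rho=\rho_\lambda\pm c_12^{jd/2}\psi_\lambda$. This is a probability density, and $\mathbb E\rho\le C_1$. Let $Z$ have density $1+(\rho-\mathbb E\rho)/(2C_1)$, which is at least $1/2$. The mean measure is uniform, and
$$Q_0(g)=\langle1,g\rangle^2+\frac1{4C_1^2}\Big\{\operatorname{Var}\langle\rho_\lambda,g\rangle+c_1^2\sum_j\pi_j\frac{2^{jd}}{|I_j|}\|P_jg\|_2^2\Big\}.$$

The terms other than the variance add up to a quantity of order $\|g\|_{-\gamma}^2$. It remains to bound $\mathbb E\langle\rho_\lambda,g\rangle^2$ for $g\in W_k$.

If $j\ge k$, Jensen's inequality bounds the average of $\langle\rho_\lambda,g\rangle^2$ over $I_j$ by $C_1\|g\|_2^2$.

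If $j<k$, then $\|P_k\rho_\lambda\|_2^2\lesssim2^{jd-2(k-j)S}$. By Cauchy–Schwarz,
$$\langle\rho_\lambda,g\rangle^2\lesssim2^{jd-2(k-j)S}\sum_{\lambda'}\langle g,\psi_{\lambda'}\rangle^2,$$
where the sum runs over those $\lambda'\in I_k$ whose support meets that of $\rho_\lambda$. Each $\lambda'$ occurs for $O(1)$ indices $\lambda\in I_j$. So the average over $I_j$ is $O(2^{-2(k-j)S}\|g\|_2^2)$.

Multiply these bounds by $\pi_j$ and sum. Since $S>\gamma$, the result is $O(2^{-2k\gamma}\|g\|_2^2)$. ∎

### S1.3 Coupled processes

Start with a base process with form $Q_0$. Take finitely or countably many pairs $u_\nu=\Psi_{i_\nu}$, $v_\nu=\Psi_{j_\nu}$, with all levels distinct. Choose $t_\nu\in(0,1]$ and $p_\nu>0$ with $\sum_\nu p_\nu\le1$, and put $w_\nu=v_\nu+t_\nu u_\nu$.

The *coupled process* draws from the base process with probability $1/2$. With probability $p_\nu/2$ it returns the density $1\pm c_0w_\nu$, with a fair sign. Otherwise it returns the uniform distribution. Its mean measure is uniform, and
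$$Q(g)=\frac12Q_0(g)+\frac12\langle1,g\rangle^2+\frac{c_0^2}2\sum_\nu p_\nu\langle g,w_\nu\rangle^2.\tag{S2}$$

Coupling preserves near uniformity and weak separability, and it at most doubles the constant of $\gamma$-separability. We let $D_0$ be twice the separability constant of the process in Lemma S1.

**Lemma S2.** *For a coupled process, all large $n$, and all $m$, $\nu$ and $h\in\mathcal H$,*
$$\mathbb E\langle f-h,u_\nu\rangle^2\lesssim\frac{\Lambda}{t_\nu^2}\Big(\frac1{np_\nu}+2^{-2rj_\nu}\Big)\big(1+\mathcal E(h)\big).$$
*The constant depends only on $K$, the basis, and a bound for $\|f_0\|_\infty$.*

*Proof.* Since $B\ge nQ$, (S2) gives $B^*(w_\nu)\lesssim1/(np_\nu)$. Since $B\ge\|\cdot\|_{\mathcal H}^2$, we have $B^*(v_\nu)\lesssim2^{-2rj_\nu}$. Now write $u_\nu=(w_\nu-v_\nu)/t_\nu$ and apply Lemma 2(2). ∎

## S2 Proofs

### S2.1 Proof of Lemma 1

Let $x,x'$ be conditionally independent draws from $Z$. Each function $g=|I_j|^{-1/2}\sum_{\lambda\in I_j}\pm\psi_\lambda$ is $\beta$-regular and has $\|g\|_2=1$. The average of $Q(g)$ over all choices of signs is
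$$\frac1{|I_j|}\sum_{\lambda\in I_j}\mathbb E[\psi_\lambda(x)\psi_\lambda(x')]\lesssim\mathbb P(|x-x'|\le C2^{-j}).$$
As $j\to\infty$, the right side tends to $\mathbb P(x=x')=0$. ∎

### S2.2 Proof of Lemma 2

We use the following Bernstein inequality [13, Theorem 7.7.1]. Let $X_i$ be independent, centered, symmetric random matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$
It extends to operators on a separable Hilbert space, with $V$ of trace class, by compression to increasing finite-dimensional subspaces.

**Step 1: comparing $B$ and $\widehat B$.** Let $T=\sup_{g\ne0}B(g)/\widehat B(g)$. We always have $T\le1+n\kappa$. We claim that
$$\mathbb P(T>2\kappa\Lambda)\le4(n+1)e^{-(\log n)^2/18}.\tag{S3}$$

Put $b=(\log n)^{-2}$ and suppose first that $\ell\le b$. Work in $\mathcal H$ with the inner product $B$. The form $(\widehat Z_ig)^2$ is represented by a positive rank-one operator $Y_i$ of norm at most $\ell$. The operator $G=n\mathbb EY_1$ satisfies $G\preceq I$ and $\operatorname{tr}G\le n$. For $X_i=\mathbb EY_i-Y_i$ we have $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq bG$.

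Take $V=b(G+P)$, where $P$ is any rank-one orthogonal projection. Then $b\le\|V\|\le2b$ and $\operatorname{tr}V/\|V\|\le n+1$. The operator $\sum_iX_i$ represents $B-\widehat B$. The inequality with $t=1/2$ therefore gives $T\le2$ outside an event whose probability is bounded as in (S3).

If $\ell>b$, apply the same argument to the kernel $K/\omega$ with $\omega=\kappa(\log n)^2$. Its value of $\ell$ is at most $\kappa/\omega=b$. Outside the exceptional event, its forms $B_\omega$ and $\widehat B_\omega$ satisfy $\omega\widehat B\ge\widehat B_\omega\ge B_\omega/2\ge B/2$. This proves (S3).

The bound in (S3) decays faster than every power of $n$. In particular, $\mathbb ET\lesssim\Lambda$.

**Step 2: parts 1 and 2.** By (4.2), $B(\bar f-h)\le TJ(h)$. We have $\mathbb EJ(h)\le\mathcal E(h)$, and $J(h)\lesssim n(1+\mathcal E(h))$ always. Splitting the expectation according to the event in (S3) proves the first bound in part 1.

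Applying (4.3) to point masses and integrating gives $\mathbb E\|\xi\|_2^2\le2\ell\,\mathbb ET$. Also by (4.3),
$$\mathbb E\langle f-h,\varphi\rangle^2\le B^*(\varphi)\{\mathbb EB(\bar f-h)+2\mathbb ET\}.$$
This proves part 2.

**Step 3: part 3.** Define the linear functionals $U_i(g)=(Z_if_0-\widehat Z_if^*)\widehat Z_ig$. By (4.2), $n\mathbb EU_1(g)=\langle f^*,g\rangle_{\mathcal H}$. The normal equation for $\bar f$ then gives
$$\widehat B(\bar f-f^*,g)=U(g),\qquad U=\sum_i(U_i-\mathbb EU_i).$$
Let $\|\cdot\|$ be the norm dual to $B^{1/2}$. Taking $g=\bar f-f^*$ shows that $B(\bar f-f^*)\le T^2\|U\|^2$.

We have $\|U_i\|^2\le\ell(Z_if_0-\widehat Z_if^*)^2$. By independence,
$$\mathbb E\|U\|^2\le\ell\,\mathbb EJ(f^*)\le\ell\,\mathcal E(h).$$
Moreover, $\|f^*\|_{\mathcal H}^2\le\mathbb EJ(0)\le n\|f_0\|_\infty^2$, so $\|U\|^2\lesssim n^3\ell$ always. Splitting again according to (S3) proves part 3. ∎

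### S2.3 Proof of Lemma 3

By (4.5), $B(g)\gtrsim\sum_j(2^{2jr}+n/M)\|P_jg\|_2^2$. Since $\|g\|_\infty\lesssim\sum_j2^{jd/2}\|P_jg\|_2$, Cauchy–Schwarz gives
$$\ell\lesssim\sum_{j\ge0}\frac{2^{jd}}{2^{2jr}+n/M}\lesssim\Big(\frac Mn\Big)^{\alpha/r}.\tag{S4}$$
Thus $\Lambda=1$ for large $n$. By Lemma 2 and (4.5), for every $h\in\mathcal H$,
$$\mathbb E\|\xi\|_2^2\lesssim\ell,\qquad\mathbb E\|\bar f-f^*\|_2^2\lesssim\ell\,\frac Mn\big(1+\mathcal E(h)\big).\tag{S5}$$

Let $h$ attain $A_n$. Then $\|h-f_0\|_2^2\le A_n/n\le\|f_0\|_2^2$, so $\mathcal E(h)\lesssim A_n+n/m$. Since $M\le m$, both quantities in (S5) are $O(\ell+MA_n/n)$.

It remains to bound $f^*-h$. By (4.1) and (4.2),
$$B(f^*-h,g)=nQ_m(f_0-h,g)-\langle h,g\rangle_{\mathcal H}+\frac nmQ(f_0,g)-\frac nm\langle f_0,g\rangle.$$
Take $g=f^*-h$ and apply Cauchy–Schwarz to each term. This gives
$$B(f^*-h)\lesssim A_n+\frac n{m^2}+\frac{n^2}{m^2}B^*(f_0).$$
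Now (4.5), (4.4) and the triangle inequality yield (4.6). ∎

We will also need a bound on $A_n$ when $\beta<r$. Truncating $f_0$ to the levels with $2^{2jr}\le n$ gives
$$A_n\lesssim\sum_j\min(2^{2jr},n)\|P_jf_0\|_2^2\lesssim n^{1-\zeta}\|f_0\|_{H^\beta}^2,\tag{S6}$$
because $\min(2^{2jr},n)\le2^{2j\beta}n^{1-\zeta}$. For fixed $f_0$, dominated convergence improves this to $A_n=o(n^{1-\zeta})$.

### S2.4 Proof of Theorem 1

**Step 1: sufficiency.** Assume statement 2, and apply Lemma 3 with $M=m=m_n$. The first term of (4.6) vanishes because $\zeta<1$. The second vanishes because $A_n=o(n^{1-\zeta})$. For the third, it suffices to show that $nB^*(f_0)=o(m)$.

Write $Q(g,h)=\langle\mathcal Cg,h\rangle$ with $\mathcal C$ bounded and self-adjoint on $L_2$. Weak separability makes $\mathcal C$ injective, so its range is dense. Given $\epsilon>0$, choose $\varphi$ with $\|f_0-\mathcal C\varphi\|_2\le\epsilon$. Then
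$$\langle f_0,g\rangle^2\le2Q(\varphi)Q(g)+2\epsilon^2\|g\|_2^2\le2\{Q(\varphi)+\epsilon^2m\}Q_m(g).$$
Hence $\limsup nB^*(f_0)/m\le2\epsilon^2$, and $\epsilon$ is arbitrary.

**Step 2: $m_n\to\infty$ is necessary.** Suppose that $m_n=m$ along a subsequence. Use (S1) with $q_j=2^{-j}$, and take $f_0=\Psi_j$ with $2^{-j}\le1/(4m)$. By (4.2),
$$\frac nm\|f^*\|_2^2\le B(f^*)\le\mathcal E(0)\le\frac n{4m}.$$
So $\|f^*-f_0\|_2\ge1/2$. By (S4) and (S5) with $M=m$ and $h=0$, we have $\mathbb E\|\bar f-f^*\|_2^2\to0$. The risk therefore has lower limit at least $1/4$ along the subsequence.

**Step 3: the ceiling is necessary.** Suppose that $m_n/n^\zeta$ is unbounded. Put $\Lambda_n=1$ if $m_n\le n^{(1+\zeta)/2}$, and $\Lambda_n=(\log n)^2$ otherwise. By Lemma 3 with $M=m_n$, we have $\Lambda\le\Lambda_n$ for large $n$, simultaneously for all processes. The quantity
$$\Delta_n=\Lambda_nn^\zeta\Big(\frac1n+\frac1{m_n}\Big)$$
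has lower limit zero.

We construct a coupled process inductively, starting from $j_0=0$ and $n_0=1$. At stage $k$, put
$$i_k=j_{k-1}+1,\qquad u_k=\Psi_{i_k},\qquad h_k=\sum_{l<k}a_lv_l+ku_k.$$
The function $h_k$ is now fixed. Next choose $n_k>n_{k-1}$, and let $j_k$ be the least integer with $2^{2rj_k}\ge n_k$. Since $\liminf\Delta_n=0$, we can arrange that
$$j_k>i_k,\qquad n_{k-1}2^{-2\beta j_k}\le1,\qquad8^kk^2\big(k^2+\|h_k\|_{\mathcal H}^2\big)\Delta_{n_k}\le1.\tag{S7}$$
Then set
$$v_k=\Psi_{j_k},\qquad a_k=2^{-k-\beta j_k},\qquad t_k=a_k/k,\qquad p_k=2^{-k}.$$

For the base process use (S1), with $q_j=2^{-j}/n_k$ for $i_k\le j<i_{k+1}$. The coupled process is nearly uniform and weakly separating. The series $f_0=\sum_ka_kv_k$ converges absolutely in $C^\beta\cap H^\beta$, and $\|f_0\|_\infty\le C_0$.

Take $n=n_k$ and $m=m_{n_k}$. The difference
$$h_k-f_0=ku_k-a_kv_k-\sum_{l>k}a_lv_l$$
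involves only levels $j\ge i_k$, at which $q_j\le1/n_k$. It is orthogonal to $1$ and to $w_1,\dots,w_k$. By (S7), $\sum_{l>k}a_l^2\le1/n_k$. Hence (S1) and (S2) give $n_kQ(h_k-f_0)\lesssim k^2$, and
$$1+\mathcal E(h_k)\lesssim\big(k^2+\|h_k\|_{\mathcal H}^2\big)\Big(1+\frac{n_k}m\Big).$$
Also,
$$\frac1{t_k^2}\Big(\frac1{n_kp_k}+2^{-2rj_k}\Big)\lesssim8^kk^2n_k^{\zeta-1}.$$

Lemma S2 and (S7) now give $\mathbb E(\langle f,u_k\rangle-k)^2\le C$ for all large $k$, with $C$ independent of $k$. Since $\langle f_0,u_k\rangle=0$, Markov's inequality yields
$$\mathbb E\,\Pi(\|f-f_0\|_2\le k/2\mid\mathbb D_{n_k})\le4C/k^2.$$
This proves the last assertion of the theorem and completes the equivalence. ∎

### S2.5 Proof of Theorem 2

**Step 1: construction.** Index the pairs by $\nu=(k,s)$, with integers $k\ge k_0$ and $1\le s\le\sqrt k$. Put $\theta_\nu=s/\sqrt k$. Let $i_\nu$ be twice the rank of $\nu$ in lexicographic order, so that $k-k_0\le i_\nu\le2k^{3/2}$. Let
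$$j_\nu=2\lfloor k^2/(4r)\rfloor+2s+1.$$
The $i_\nu$ are even and the $j_\nu$ are odd. For $k_0$ large enough, all these levels are distinct and $i_\nu<j_\nu$. Set
$$a_\nu^2=2^{-2\beta j_\nu-sk},\qquad t_\nu^2=2^{-sk^{3/2}},\qquad p_\nu=2^{-k-s},\qquad b_\nu=a_\nu/t_\nu.$$

For the base process use (S1) with $q_j=2^{-j^3}$. Let $f_0=\sum_\nu a_\nu v_\nu$. This function is $\beta$-regular because $\sum_\nu2^{-sk/2}<\infty$. We record that
$$2^{2rj_\nu}=2^{k^2+O(\sqrt k)},\qquad a_\nu^2=2^{-\zeta k^2-\theta_\nu k^{3/2}+O(\sqrt k)},\qquad b_\nu^2=2^{(\theta_\nu-\zeta)k^2+O(k^{3/2})}.\tag{S8}$$
The case $\theta\le\zeta$ follows from Theorem 1.

**Step 2: a comparison function.** Fix $\theta\in(\zeta,1]$ and $0<\epsilon<(\theta-\zeta)/4$. We prove the lower bound uniformly over $m\ge n^\theta$, which also covers exponents above one. Let $l=\lfloor\sqrt{\log_2n}\rfloor$, so that $n=2^{l^2+O(l)}$.

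Call $\nu=(k,s)$ *near* if $|k^2-l^2|\le\epsilon l^2/2$. There are $O(l^{3/2})$ near indices. Let $\mathcal A$ be the set of near indices with $\theta_\nu\le\theta-\epsilon$, and put
$$h=\sum_{\nu\in\mathcal A}b_\nu u_\nu+\sum_{\nu\notin\mathcal A,\ k\le l}a_\nu v_\nu.$$
Each $b_\nu u_\nu-a_\nu v_\nu$ is orthogonal to $w_\nu$, and the levels are distinct. So (S1) and (S2) give
$$\mathcal E(h)\lesssim\frac nm+\sum_{\nu\in\mathcal A}b_\nu^2\Big(2^{2ri_\nu}+nq_{i_\nu}+\frac nm\Big)+\sum_{\nu\notin\mathcal A}c_\nu,$$
where $c_\nu=a_\nu^22^{2rj_\nu}$ if $k\le l$, and $c_\nu=na_\nu^2$ if $k>l$. We bound the pieces using (S8).

- The first term is at most $n^{1-\theta}$.
- For $\nu\in\mathcal A$ we have $b_\nu^2\le n^{\theta-\zeta-\epsilon/2+o(1)}$, $2^{2ri_\nu}=n^{o(1)}$ and, for large $n$, $nq_{i_\nu}\le1$. These indices contribute at most $n^{1-\zeta-\epsilon/2+o(1)}$.
- The indices that are not near contribute at most $n^{(1-\zeta)(1-\epsilon/2)+o(1)}+n^{1-\zeta(1+\epsilon/2)+o(1)}$.
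- For the remaining indices, $\theta_\nu>\theta-\epsilon$. The function $k\mapsto(1-\zeta)k^2-(\theta-\epsilon)k^{3/2}$ is eventually increasing. Treating $k\le l$ and $k>l$ separately gives $c_\nu\le2^{(1-\zeta)l^2-(\theta-\epsilon)l^{3/2}+O(l)}$.

The first three bounds are smaller than $n^{1-\zeta}$ by a fixed power of $n$. Therefore
$$1+\mathcal E(h)\le2^{(1-\zeta)l^2-(\theta-\epsilon)l^{3/2}+O(l)}.\tag{S9}$$

**Step 3: lower bound.** For large $n$, choose $\nu=(l,s)$ with $\theta-3\epsilon\le\theta_\nu\le\theta-2\epsilon$. Then $\nu\in\mathcal A$, so $\langle h,u_\nu\rangle=b_\nu$. By Lemma S2, (S8) and (S9),
$$\frac{\mathbb E(\langle f,u_\nu\rangle-b_\nu)^2}{b_\nu^2}\lesssim\frac{(\log n)^2}{a_\nu^2}\Big(\frac1{np_\nu}+2^{-2rj_\nu}\Big)\big(1+\mathcal E(h)\big)\le2^{-\epsilon l^{3/2}+O(l)}\to0.$$
Since $\langle f_0,u_\nu\rangle=0$, it follows that, with probability tending to one,
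$$\|f-f_0\|_2^2\ge b_\nu^2/4>n^{\theta-\zeta-4\epsilon}.$$
As $\epsilon$ can be arbitrarily small, this proves the statement on posterior mass and the lower bound on the risk.

**Step 4: upper bound.** Let $m=\lceil n^\theta\rceil$. If $\zeta<\theta<1$, use Lemma 3 with $M=m$, together with (S6) and $nB^*(f_0)\le m\|f_0\|_2^2$. This gives $R_{n,m}\lesssim1+mn^{-\zeta}$.

If $\theta\ge1$, let $h$ attain $A_n$. By (4.2) and (4.3), $\|\bar f-h\|_2^2\le\kappa J(h)$ and $\mathbb E\|\xi\|_2^2\le2\kappa$. Hence $R_{n,m}\lesssim1+A_n+n/m\lesssim n^{1-\zeta}$. ∎

### S2.6 Proof of Theorem 3

Here $M=\min(m,n^{\gamma/(r+\gamma)})$. In particular,
$$M^{r/\gamma}\le n/M.\tag{S10}$$

**Step 1: upper bound.** For a $\gamma$-separating process,
$$B(g)\gtrsim\sum_j\Big(2^{2jr}+n2^{-2j\gamma}+\frac nm\Big)\|P_jg\|_2^2\gtrsim n\sum_j\Big(2^{-2j\gamma}+\frac1M\Big)\|P_jg\|_2^2.$$
The second inequality uses $2^{2jr}+n2^{-2j\gamma}\ge n^{r/(r+\gamma)}$. So (4.5) holds, and Lemma 3 applies uniformly over the class. By Cauchy–Schwarz,
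$$nB^*(f_0)\lesssim\sum_j\min(2^{2j\gamma},M)\|P_jf_0\|_2^2\lesssim M^{\max(1-\beta/\gamma,\,0)}.$$
If $\beta\ge\gamma$, the last term of (4.6) is thus $O(M/m^2)$. If $\beta<\gamma$, it is $O(M^{2-\beta/\gamma}/m^2)$, which is $O(m^{-\beta/\gamma})$. With (S6), this proves the upper bound.

For the lower bound we treat the four terms separately. The base process is always that of Lemma S1. Steps 2 and 3 do not use $\beta<r$.

**Step 2: the term $(M/n)^{\alpha/r}$.** Use the base process and $f_0=0$. Choose $j\ge1$ with $2^{2jr}\asymp n/M$. By (S10), $2^{2j\gamma}\gtrsim M$, so $B(\psi_\lambda)\lesssim n/M$ for $\lambda\in I_j$. By (4.3) and Jensen's inequality,
$$\mathcal R_{n,m}\ge\mathbb E\|\xi\|_2^2\ge\sum_{\lambda\in I_j}\mathbb E\frac1{\widehat B(\psi_\lambda)}\ge\sum_{\lambda\in I_j}\frac1{B(\psi_\lambda)}\gtrsim\Big(\frac Mn\Big)^{\alpha/r}.$$

Combining this with (S4), (S5) and (4.4) gives a useful consequence. For any pair $(\mathcal Z,f_0)$ in the class,
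$$\inf_h\mathcal E(h)\lesssim n/M\quad\Longrightarrow\quad\|f^*-f_0\|_2^2\lesssim\mathcal R_{n,m}.\tag{S11}$$

**Step 3: the term $m^{-\beta/\gamma}$.** Use the base process. By Lemma S1 we can choose $j$ with $2^{2j\gamma}\asymp m$ and $Q_0(\Psi_j)\le1/(4m)$. Take $f_0=a\Psi_j\in\mathcal F_\beta(L)$ with $a\asymp2^{-j\beta}$. Then
$$\frac nm\|f^*\|_2^2\le B(f^*)\le\mathcal E(0)\le\frac{na^2}{4m}.$$
So $\|f^*-f_0\|_2\ge a/2$, and (S11) gives $\mathcal R_{n,m}\gtrsim m^{-\beta/\gamma}$.

**Common setup for Steps 4 and 5.** Let $\Gamma\ge2$ be a large constant, chosen below. Until it is chosen, implied constants do not depend on it. If $M<\Gamma$ and $n$ is large, then $m<\Gamma$, and Step 3 already proves the lower bound in (3.1). So assume $M\ge\Gamma$.

Choose $i\ge2$ with $2^{2i\gamma}\asymp M$, and put $u=\Psi_i$ and $t^2=\Gamma/M$. By (S10) and Lemma S1,
$$\|u\|_{\mathcal H}^2+nQ_0(u)+\frac nm\lesssim\frac nM.\tag{S12}$$
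Both steps use a coupled process with a single pair $(u,v)$, with $p=1$ and $w=v+tu$.

**Step 4: the term $Mn^{-\zeta}$.** Take $v=\Psi_j$ with $2^{2jr}\asymp n$. For large $n$ we have $j>i$. Let $f_0=av\in\mathcal F_\beta(L)$ with $a>0$ and $a^2\asymp n^{-\zeta}$. Put $b=a/t$ and $h=bu$.

The difference $h-f_0$ is orthogonal to $1$ and to $w$. By (S2), (S12) and $Q_0(v)\lesssim1/M$, we get $\mathcal E(h)\lesssim b^2n/M$. Lemma S2, with $\Lambda=1$, gives
$$\mathbb E(\langle f,u\rangle-b)^2\lesssim\frac{1+b^2n/M}{nt^2}=b^2\Big(\frac1{na^2}+\frac1\Gamma\Big).$$
Since $na^2\asymp n^{1-\zeta}\to\infty$, the left side is at most $b^2/4$ when $\Gamma$ and $n$ are large. As $\langle f_0,u\rangle=0$, we conclude that
$$\mathcal R_{n,m}\ge b^2/4\asymp Mn^{-\zeta}/\Gamma.$$

**Step 5: the term $M/m^2$.** By Step 4 we may assume $m^2\le n^\zeta$, so that $n/m^2\ge n^{1-\zeta}\to\infty$. Take $v=\Psi_1$ and $f_0=av\in\mathcal F_\beta(L)$, with $a>0$ constant. Put $e=f_0-(1-1/m)f^*$. By (4.1) and (4.2),
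$$B(e,g)=\langle f_0,g\rangle_{\mathcal H}+\frac{an}m\langle v,g\rangle.\tag{S13}$$

Separability gives $n\langle v,g\rangle^2\lesssim B(g)$. So (S13) with $g=e$ implies $B(e)\lesssim n/m^2$. With $g=v$, it gives $B(e,v)\ge an/m$. Since $B(v)\lesssim n$, Cauchy–Schwarz gives $B(e)\gtrsim n/m^2$. Using (S13) with $g=e$ once more,
$$\frac{an}m\langle e,v\rangle\ge B(e)-\|f_0\|_{\mathcal H}B(e)^{1/2}\gtrsim\frac n{m^2}.$$
Thus $\langle e,v\rangle\ge c/m$, with $c>0$ independent of $\Gamma$.

By (S2), we can write $B(g)=B'(g)+\tau\langle g,w\rangle^2$, where $B'$ is a nonnegative form and $\tau=n(1-1/m)c_0^2/2\asymp n$. By (S12), $B'(u)\lesssim n/M$. Now (S13) with $g=u$ gives
$$\tau t\,|\langle e,w\rangle|\le|\langle f_0,u\rangle_{\mathcal H}|+\{B'(e)B'(u)\}^{1/2}\lesssim\frac n{m\sqrt M}.$$
Hence $|\langle e,w\rangle|\lesssim1/(m\sqrt\Gamma)$, and for large $\Gamma$ we get $|\langle e,w\rangle|\le c/(2m)$. Since $w=v+tu$, it follows that $t|\langle e,u\rangle|\ge c/(2m)$.

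Finally, $\langle f_0,u\rangle=0$, so
$$\|f^*-f_0\|_2^2\ge\langle f^*,u\rangle^2\ge\langle e,u\rangle^2\ge\frac{c^2M}{4\Gamma m^2}.$$
Since $\mathcal E(f_0)\lesssim1+n/m\lesssim n/M$, (S11) completes the proof. ∎

### S2.7 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* When $\alpha=\beta$, the first term of (3.1) is $(M/n)^\zeta\le Mn^{-\zeta}$. The sum of the last two terms is at most $2m^{-\eta}$ for all $m$, and is at least $m^{-\eta}$ for $m\le m^*$. The quantities $mn^{-\zeta}$ and $m^{-\eta}$ agree at $m=m_*$.

The inequality $\zeta/(1+\eta)<\gamma/(r+\gamma)$ always holds if $\gamma\ge\beta$, because $r>\beta$. If $\gamma<\beta$, it is equivalent to $\gamma>\beta r/(2r-\beta)$, which is the hypothesis. This gives the three regimes. Finally, $\gamma/(r+\gamma)>\zeta$ is equivalent to $\gamma>\beta r/(r-\beta)=\beta(2\beta+d)/d$. ∎

*Proof of Proposition 1.* For part 1, the form $B$ of the rescaled prior satisfies
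$$B(g)\gtrsim\sum_j\big(N^d2^{2j\beta}+n2^{-2j\gamma}\big)\|P_jg\|_2^2\gtrsim N^d\sum_j\big(2^{2j\beta}+N^{2\beta}\big)\|P_jg\|_2^2.$$
Hence $\|g\|_2^2\lesssim N^{-d-2\beta}B(g)$. As in (S4), $\ell\lesssim N^{-2\beta}$, so $\Lambda=1$ for large $n$. Here $f_0\in\mathcal H$, and $\mathcal E(f_0)\lesssim N^d+n/m\lesssim N^d$. The rescaled kernel is still bounded by $\kappa$, so Lemma 2(1) with $h=f_0$ gives $R_{n,m}\lesssim N^{-2\beta}$.

For part 2, suppose that $\mathcal R_{n,m}<n^\delta N^{-2\beta}$ for some $m$. Step 3 of Section S2.6 forces $m\gtrsim N^{2\gamma}n^{-\delta\gamma/\beta}$.

If $\alpha<\beta$, then $n^{\gamma/(r+\gamma)}\ge N^{2\gamma}$, so $M$ obeys the same lower bound as $m$. Step 2 gives
$$\mathcal R_{n,m}\gtrsim N^{-(2\beta+d)\alpha/r}\,n^{-\delta\gamma/\beta},\qquad\text{where }(2\beta+d)\alpha/r<2\beta.$$

If $\alpha\ge\beta$, then $M\gtrsim n^{\gamma/(r+\gamma)-\delta\gamma/\beta}$. Theorem 3 gives $\mathcal R_{n,m}\gtrsim n^{\gamma/(r+\gamma)-\beta/r-\delta\gamma/\beta}$, where
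$$\frac\gamma{r+\gamma}-\frac\beta r>-\frac\beta{r+\gamma}\ge-\frac{2\beta}{2\beta+2\gamma+d}.$$

In either case we reach a contradiction when $\delta$ is small enough and $n$ is large. ∎
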